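\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}\newcommand{\cD}{\mathcal D}\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}\newcommand{\cW}{\mathcal W}\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\gap}{gap}\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\reg}{Reg}\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\lev}{lev}

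\title{Minimax Regret for Kernel-Based Reinforcement Learning\\ with an Arbitrary Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the quantity that determines the minimax regret of episodic kernel-based reinforcement learning. It is the \emph{collision gain} $\Gamma_T$, obtained from the maximum information gain by replacing features with differences between actions and by squaring the probability of each state. Suppose that initial states are i.i.d., transition densities are bounded, the action set has nets of polynomial size, and the effect of the action on rewards and transitions has bounded kernel norm. Then, for every bounded kernel, the minimax regret over $T$ episodes is $\widetilde\Theta(\sqrt{T\Gamma_T})$, up to factors polynomial in the horizon and the norm bound. The action-independent part of the model needs no smoothness. The upper bound also covers the usual model, in which rewards and transitions lie in the reproducing kernel Hilbert space. It is tight there for all product kernels, for Sobolev kernels, and whenever it exceeds $T^{3/4}$ by a logarithmic factor. The formula recovers the two Sobolev exponents of \citet{hu2026}, explains their switch at $3/4$, and gives the exact exponent for products of Mat\'ern kernels. Our algorithm, Scouting and Replay Advantage Iteration (\texttt{SRAI}), never estimates a value function.
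\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a large environment requires experience to generalize across states and actions. Kernel-based models describe this generalization by placing the rewards and transition densities in a reproducing kernel Hilbert space (RKHS) on the state-action space \citep{yang2020}. \citet{vakili2024} asked for the optimal regret in this model for a general kernel.

With a single state, the answer is known. The minimax regret of a kernel bandit is $\sqrt{T\gamma_T}$ up to logarithms, where $\gamma_T$ is the maximum information gain \citep{valko2013,ma2026}. This rate was the natural target for RL as well.

\citet{hu2026} showed that it is the wrong target. For a Sobolev kernel of smoothness $\nu$, with state dimension $d_S$ and action dimension $d_A$, they proved that the minimax regret is $\widetilde\Theta(T^{\max\{e_A,e_B\}})$, where
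\begin{equation}
e_A=\frac{\nu+d_A}{2\nu+d_A},\qquad e_B=\frac{\nu+d_A+3d_S/2}{2\nu+d_A+2d_S}.
\label{eq:sob}
\end{equation}
This is polynomially smaller than $\sqrt{T\gamma_T}$. The information gain fails because it cannot tell the coordinates that the learner chooses from those that it only observes. Their proof uses local polynomials and bump functions, and they leave open which properties of a general kernel set the rate. We therefore ask:

\begin{center}\itshape
Which quantity replaces the information gain once there are states,\\ and does it determine the minimax regret for every kernel?
\end{center}

\paragraph{Our Contributions.}
The information gain is the supremum of $\ln\det(I+T\sum_s\rho(s)\Sigma_s)$, where $\rho$ is a distribution on states and $\Sigma_s$ is the second moment of the features under a distribution on actions. We define
\[
\Gamma_T:=\sup\ \ln\det\Big(I+T\sum_s\rho(s)^2\,\Sigma_s\Big),
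\]
where $\Sigma_s$ is now a second moment of feature \emph{differences} between two actions at $s$. Since $\rho(s)^2$ is the probability that two independent draws collide at $s$, we call $\Gamma_T$ the collision gain. We prove that
\[
\inf_{\mathsf{Alg}}\ \sup_{M\in\cM^{\rm c}(B)}\E[\reg(T)]=\widetilde\Theta\big(\sqrt{T\Gamma_T}\big)
\]
for every bounded kernel whose action set has nets of polynomial size. The class $\cM^{\rm c}(B)$ constrains only the effect of actions and contains the usual RKHS class. No stationarity, eigenvalue decay, or regularity in the state is assumed. The hard instances have a single informative step, so RL has the same rate in $T$ as the contextual bandit with the same kernel.

Three new arguments give this result.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item An online design estimates the effects of all actions at once, with total squared error $\widetilde O(\Gamma_T)$ over the visited states.
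\item An exploration rule based on a soft cap on advantages reaches the relevant states without learning the action-independent dynamics.
\item A lower bound builds a hard instance from a maximizer in the definition of $\Gamma_T$. Global optimality of the maximizer takes the place of disjoint supports.
\end{enumerate}

\section{Related Works}

\paragraph{Kernel-Based RL.}
\citet{yang2020} bound the regret through the information gain and a covering number of value functions. \citet{chowdhury2023} remove the covering number under optimistic closure, and \citet{maran2024} obtain sublinear regret for Mat\'ern kernels. The closest work is \citet{hu2026}. We use two of their observations: bounded densities allow errors to be averaged over states, and maxima of RKHS functions over actions form a class with a small entropy integral. Their theorem allows adaptively chosen initial states, while ours assumes i.i.d.\ initial states. Section~\ref{sec:discussion} discusses this difference.

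\paragraph{Kernel and Contextual Bandits.}
The information gain was introduced to bandits by \citet{srinivas2010}, and product kernels for contextual bandits by \citet{krause2011}. Bounds of order $\sqrt{T\gamma_T}$ are proved by \citet{valko2013} and, through regularized optimal design, by \citet{camilleri2021}. \citet{ma2026} obtain a matching lower bound for one state from a $D$-optimal design. Our lower bound places a perturbation of their type at each of many states, and the new difficulty is to control the interaction between these perturbations. For $K$ actions and no restriction on the dimension, \citet{abe2003} prove an upper bound of order $K^{1/2}T^{3/4}$ and a lower bound of order $K^{1/4}T^{3/4}$; see also \citet{foster2020}.

\paragraph{Action Contrasts and Exploration.}
Modeling only the effect of actions, and correcting observed returns by estimated advantages, goes back to \citet{murphy2003} and \citet{robins2004}. Randomization against a reference action is used in bandits by \citet{greenewald2017}; see also \citet{krishnamurthy2018}. We also use global optimism \citep{zanette2020}, layer-by-layer exploration \citep{huang2022}, the coverability argument of \citet{xie2023}, and the comparison of estimated and true gaps across phases from \citet{simchilevi2022} and \citet{qian2024}.

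\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$. Unmarked norms and inner products are those of the RKHS $\cH$. For $A\succeq0$, put $\|v\|_A^2=\ip v{Av}$, and let $x\otimes x$ be the operator $v\mapsto\ip vx x$. A \emph{design} on a set $X\subset\cH$ is a probability measure $\xi$ on $X$, and $\Sigma(\xi)=\int x\otimes x\,d\xi$. Determinants are Fredholm determinants. The letters $C$ and $c$ denote positive universal constants, except in Appendix~\ref{app:examples}, where they may depend on the kernel. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

\section{Kernel-Based Reinforcement Learning and the Collision Gain}
\label{sec:setup}

An episodic Markov decision process (MDP) has a standard Borel state space $\cS$, a compact metric action space $\cA$ (possibly finite), a horizon $H\ge1$, transition kernels $P^h$, and mean rewards $r^h$. The observed reward $R^h\in[0,1]$ and the next state have a joint law that depends only on $h$ and $(s^h,a^h)$. Initial states are drawn independently from an unknown distribution, which is part of the model.

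Policies may be randomized and history dependent. Let $\bar V(\pi)$ be the expected total reward of $\pi$, let $\bar V_*=\sup_\pi\bar V(\pi)$, and put $\gap(\pi)=\bar V_*-\bar V(\pi)$. If episode $t$ uses $\pi_t$, the regret over $T\ge2$ episodes is $\reg(T)=\sum_{t\le T}\gap(\pi_t)$. The minimax expected regret over a class $\cM$ is denoted by $\mathfrak R_T(\cM)$.

\begin{assumption}
\label{ass:kernel}
The known kernel $k$ on $\cS\times\cA$ is measurable, satisfies $k(z,z)\le1$, and has a separable RKHS $\cH$. Writing $k_z=k(z,\cdot)$, the map $a\mapsto k_{(s,a)}$ is continuous for each $s$. There is a finite set $\cA_T\subseteq\cA$, of size $A_T$, with
\[
\sup_{s,a}\ \min_{a'\in\cA_T}\|k_{(s,a)}-k_{(s,a')}\|\le1/T.
\]
\end{assumption}

Only $\ln A_T$ enters our bounds. It is $O(\ln T)$ for a fixed finite action set, and also when $\cA\subset\mathbb R^{d_A}$ and the features are uniformly H\"older in the action.

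The \emph{contrast} between two actions at a state is
\[
x(s,a,a'):=\tfrac12\big(k_{(s,a)}-k_{(s,a')}\big).
\]
The set $\cX(s)$ of all contrasts at $s$ is compact, symmetric, and contained in the unit ball. For a function $f$ on $\cS\times\cA$, define
\[
|f|_k:=\inf\{\|g\|:\ g\in\cH,\ f-g\text{ does not depend on the action}\}.
\]

\begin{definition}
\label{def:class}
Let $B\ge1$. The \emph{contrast class} $\cM^{\rm c}(B)$ consists of the MDPs whose transitions have jointly measurable densities with respect to some probability measure $\mu$, which need not be known, such that
\[
P^h(s'\mid z)\le B,\qquad |P^h(s'\mid\cdot)|_k\le B,\qquad |r^h|_k\le B\qquad\text{for all }h,s',z.
\]
The \emph{RKHS class} $\cM(B)\subseteq\cM^{\rm c}(B)$ is defined with $\|\cdot\|$ in place of $|\cdot|_k$.
\end{definition}

The norm conditions of $\cM(B)$ are those of \citet{hu2026}, and they imply the density bound. In $\cM^{\rm c}(B)$, the action-independent part of the model can be any measurable function compatible with the bounds.

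\begin{lemma}
\label{lem:linear}
Let $M\in\cM^{\rm c}(B)$, let $V$ be bounded and measurable, and let $f=\chi r^h+P^hV$ with $\chi\in\{0,1\}$. There is $\theta\in\cH$ with $\|\theta\|\le2B(\chi+\|V\|_\infty)$ and
$f(s,a)-f(s,a')=\ip\theta{x(s,a,a')}$ for all $s,a,a'$.
\end{lemma}

\begin{definition}
\label{def:gain}
Let $\cD(s)=\{\Sigma(\xi):\xi\text{ is a design on }\cX(s)\}$. For real $T\ge0$, the \emph{collision gain} is
\[
\Gamma_T:=\sup_\rho\ \sup_{\Sigma_s\in\cD(s)}\ \ln\det\Big(I+T\sum_s\rho(s)^2\Sigma_s\Big),
\]
where $\rho$ ranges over finitely supported probability distributions on $\cS$.
\end{definition}

\begin{lemma}
\label{lem:gain}
The collision gain has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It is nondecreasing, $\Gamma_T\le T$, and $\Gamma_{uT}\le u\Gamma_T$ for $u\ge1$.
\item If $b_i\ge0$ and $\Sigma_i\in\cD(s_i)$, with repeated states allowed, then $\ln\det(I+\sum_ib_i^2\Sigma_i)\le\Gamma_{(\sum_ib_i)^2}$.
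\item $\Gamma_T\le\gamma_T:=\sup_\xi\ln\det(I+T\Sigma(\xi))$, where $\xi$ ranges over designs on $\{k_z\}$.
\item With the one-state gain $\gamma^{\rm one}(u):=\sup_s\sup_{\Sigma\in\cD(s)}\ln\det(I+u\Sigma)$,
\[
\gamma^{\rm one}(T)\le\Gamma_T\le\sqrt T\sup_{0<u\le T}\gamma^{\rm one}(u)/\sqrt u .
\]
\end{enumerate}
\end{lemma}

\paragraph{Main Result.}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, whenever $\Gamma_T\ge1$,
\[
\frac{c\sqrt{T\Gamma_T}}{\ln^{10}(\mathrm eT)}\ \le\ \mathfrak R_T(\cM^{\rm c}(B))\ \le\ CB^6H^{13}\ln^8(HA_TT)\sqrt{T\Gamma_T}.
\]
The constants do not depend on the kernel. The condition $\Gamma_T\ge1$ holds for all large $T$ unless every contrast vanishes, in which case the regret is zero.

\section{\texttt{SRAI}: Scouting and Replay Advantage Iteration Overview}
\label{sec:overview}

The algorithm uses only actions in $\cA_T$, and all maxima over actions in its description and analysis are over this set. Given $\delta\in(0,1)$, put
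\begin{equation}
\begin{gathered}
\iota=\ln\frac{4HA_TT}\delta,\qquad m=1+7\Gamma_T,\qquad \beta=6BH\ln(4H),\qquad G=3H\beta,\\
\lambda_h=1+2(H-h)\beta,\qquad \bar\beta=10BHG,\qquad \kappa=64H^2\bar\beta,\qquad \bar m=C_0(BHG)^2\iota^8m,
\end{gathered}
\label{eq:parameters}
\end{equation}
where $C_0$ is a sufficiently large universal constant.

\subsection{Phases, Costs, and Menus}

Phase $L=1,2,\ldots$ has batch size $N=2^L$ and accuracy $\varepsilon=\sqrt{\bar m/N}$. It starts with costs $c^h:\cS\times\cA_T\to[0,1/H]$ and a deterministic \emph{reference policy} $\pi_0$ with $c^h(s,\pi_0^h(s))=0$. The quantity $\kappa c^h(s,a)$ is the current estimate of the suboptimality of $a$. In the first phase, $c^h=0$ and $\pi_0$ is constant. Write
\[
x^h(s,a):=x(s,a,\pi_0^h(s)),\qquad \cost(\pi):=\E_\pi\sum_hc^h(s^h,a^h).
\]

The phase first runs $\pi_0$ for $N$ \emph{reference episodes}. Then, for $h=1,\ldots,H$, it runs $N$ \emph{scouting episodes}, which adaptively select policies that reach step $h$, and $N$ \emph{replay episodes}, which rerun these policies and experiment at step $h$. The replay makes the regression design independent of the regression noise. Every phase that is started has $N\le T$.

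The \emph{context} of a pair $(s,a)$ at step $h$ is $(s,l)$, where $l$ is the largest integer in $\{0,\ldots,L\}$ with $c^h(s,a)\le2^{-l}$. Its \emph{menu} is
\[
X^h(s,l):=\{x^h(s,a'):c^h(s,a')\le2^{-l}\}.
\]
The menu contains $x^h(s,a)$, and its actions cost at most $2c^h(s,a)+1/N$. For a menu $X$, write $|\theta|_X:=\max_{x\in X}|\ip\theta x|$.

\subsection{Regression Targets}

With $\alpha=1/(4H)$, define the \emph{soft cap}
\[
\sigma(z):=-\ln\big(\alpha+(1-\alpha)e^{-z}\big),\qquad z\ge0.
\]
It is increasing, concave, and $1$-Lipschitz, with $0\le\sigma(z)\le\min\{z,\ln(4H)\}$. For $0\le h\le H$, let $\cU^h$ consist of the following functions of a trajectory:
\begin{equation}
U=\chi\sum_{i\ge h}R^i+\sum_{i>h}F\Big(\max_a\big[\ip{\theta^i}{x^i(s^i,a)}-\tau c^i(s^i,a)\big]\Big).
\label{eq:targets}
\end{equation}
Here $\chi\in\{0,1\}$ (with $\chi=0$ if $h=0$), $F\in\{\sigma,\mathrm{id}\}$, $\tau\in\{0,\ldots,H\}$, and $\|\theta^i\|\le G$. Each maximum lies in $[0,G]$, and it is zero if $\theta^i=0$. We call $U$ \emph{capped} if $\chi=0$ and $F=\sigma$.

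Suppose that $\pi_0$ is followed after step $h\ge1$. By Lemma~\ref{lem:linear}, there is a vector $\theta^h[U]$ of minimum norm such that
\begin{equation}
\E[U\mid s^h=s,a^h=a]-\E[U\mid s^h=s,a^h=\pi_0^h(s)]=\ip{\theta^h[U]}{x^h(s,a)}.
\label{eq:truth}
\end{equation}
Its norm is at most $4BHG$ in general, and at most $\beta/3$ if $U$ is capped.

\section{\texttt{SRAI}: Replay and Contrast Estimation}
\label{sec:replay}

Fix a step $h$ and the $N$ policies selected by scouting at that step. Replay episode $t$ follows the $t$-th policy until it proposes an action at step $h$. Let $X_t$ be the resulting menu.

\paragraph{The design.}
There are $J:=(L+1)^2$ pairs $(n,w)$ with $n\in\{1,2,4,\ldots,N\}$ and $w\in\{1,\frac12,\frac14,\ldots,\frac1N\}$. For each pair, let $\xi_t^{n,w}$ maximize
\begin{equation}
\ln\det\Big(I+\frac1n\sum_{i<t}\Sigma(\xi_i^{n,w})+\frac m{n^2w}\Sigma(\xi)\Big)
\label{eq:design}
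\end{equation}
over designs $\xi$ on $X_t$. Let $\xi_t$ be the average of these $J$ designs, and put $\Sigma_t=\Sigma(\xi_t)$ and $S=\sum_{t\le N}\Sigma_t$.

The learner draws $x_t\sim\xi_t$ and an independent uniform sign $\zeta_t$. It plays a menu action with contrast $x_t$ if $\zeta_t=1$, and plays $\pi_0^h(s^h)$ otherwise. It then follows $\pi_0$.

\begin{lemma}
\label{lem:design}
For every sequence of menus, there are vectors $v_{t,x}\in\cH$, for $t\in[N]$ and $x\in X_t$, that depend only on the menus and satisfy $\|v_{t,x}\|\le\|v_{t,x}\|_S$,
\[
\sum_t\max_{x\in X_t}\|v_{t,x}\|_S^2\le4J^2m,\qquad
\sum_t\max_{x\in X_t}\ip\theta{x-Sv_{t,x}}^2\le10J^2m\|\theta\|^2\quad\text{for all }\theta\in\cH.
\]
\end{lemma}

The vectors are given explicitly in \eqref{eq:v}. The first sum controls variance and the second controls bias. Both contain a maximum over the menu, yet neither depends on its size.

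\paragraph{The estimator.}
For $U\in\cU^h$, let $U_t$ be its value in replay episode $t$, and put $g[U]=2\sum_t\zeta_tU_tx_t$. Define
\begin{equation}
\widehat\theta^h[U]:=\arg\min_{\theta\in\cH}\Big\{\|\theta\|^2+\frac1{\bar m}\sum_t\max_{x\in X_t}\big(\ip\theta x-\ip{v_{t,x}}{g[U]}\big)^2\Big\}.
\label{eq:estimator}
\end{equation}
We measure its error in the \emph{replay norm}, $\|\theta\|_h^2:=\|\theta\|^2+\bar m^{-1}\sum_t|\theta|_{X_t}^2$.

\begin{lemma}
\label{lem:estimation}
Each of the following statements holds with probability at least $1-e^{-\iota}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $U\in\cU^h$, the error $\|\widehat\theta^h[U]-\theta^h[U]\|_h$ is at most $\bar\beta$, and it is at most $\beta$ if $U$ is capped.
\item For all $U\in\cU^0$, the average of $U$ over the reference episodes is within $\varepsilon$ of $\E_{\pi_0}U$.
\end{enumerate}
\end{lemma}

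\section{\texttt{SRAI}: Scouting and Policy Update}
\label{sec:scouting}

\subsection{Scouting}

Suppose that the replays at steps $1,\ldots,h-1$ are complete. For $\theta=(\theta^1,\ldots,\theta^h)$, define
\[
z_\theta^j(s):=\max_a\big[\ip{\theta^j}{x^j(s,a)}-hc^j(s,a)\big],\qquad
U_\theta^j:=\sum_{j<i\le h}\sigma\big(z_\theta^i(s^i)\big),
\]
and let $a_\theta^j(s)$ attain the maximum. The policy $\pi_\theta$ acts as follows.
\begin{itemize}[leftmargin=*]
\item At a step $j<h$, it plays $a_\theta^j(s)$ with probability $\sigma'(z_\theta^j(s))$, and $\pi_0^j(s)$ otherwise.
\item At step $h$, it plays $a_\theta^h(s)$.
\item After step $h$, it follows $\pi_0$.
\end{itemize}

Let $\widetilde X_i$ be the step-$h$ menu in scouting episode $i$, and put $\|\theta\|_{h,t}^2:=\|\theta\|^2+\bar m^{-1}\sum_{i<t}|\theta|_{\widetilde X_i}^2$. Scouting episode $t$ considers the set $\Theta_{h,t}$ of all $\theta$ such that
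\begin{equation}
\max_{j\le h}\|\theta^j\|\le G,\qquad
\max_{j<h}\big\|\theta^j-\widehat\theta^j[U_\theta^j]\big\|_j\le\lambda_h+\beta,\qquad
\|\theta^h\|_{h,t}\le8\lambda_h.
\label{eq:feasible}
\end{equation}
This set contains zero. The learner selects $\theta_t\in\Theta_{h,t}$ that maximizes the average of $U_\theta^0$ over the reference episodes to within $\varepsilon$, and runs $\pi_{\theta_t}$. Thus it looks for a direction $\theta^h$ that is small on the menus seen so far but large on menus that can be reached cheaply. The next lemma links the scouting and replay norms.

\begin{lemma}
\label{lem:comparison}
Let $X_1,\ldots,X_N$ be an adapted sequence of menus with conditional laws $\mathsf p_1,\ldots,\mathsf p_N$. Put $E_t(\theta)=\sum_{i\le t}|\theta|_{X_i}^2$ and $\bar E_t(\theta)=\sum_{i\le t}\E_{X\sim\mathsf p_i}|\theta|_X^2$. With probability at least $1-e^{-\iota}$, for all $t\le N$ and $\theta\in\cH$,
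\[
E_t(\theta)\le8\bar E_t(\theta)+Cm\iota\|\theta\|^2,\qquad \bar E_t(\theta)\le8E_t(\theta)+Cm\iota\|\theta\|^2.
\]
\end{lemma}

\subsection{Updating the Reference Policy}

For $\theta=(\theta^1,\ldots,\theta^H)$, define the corrected return
\[
Y_\theta^h:=\sum_{i\ge h}R^i+\sum_{i>h}\max_a\ip{\theta^i}{x^i(s^i,a)}.
\]
At the end of the phase, the learner selects any $\theta$ with
\begin{equation}
\|\theta^h\|\le G,\qquad\big\|\theta^h-\widehat\theta^h[Y_\theta^h]\big\|_h\le\bar\beta\qquad\text{for all }h\in[H],
\label{eq:update}
\end{equation}
and takes $\theta=0$ if there is none. The next costs are
\[
c_+^h(s,a):=\kappa^{-1}\max_{a'}\ip{\theta^h}{x(s,a',a)}\in[0,G/\kappa]\subseteq[0,1/H],
\]
and the next reference policy plays an action of zero cost. All constraints are Borel conditions on separable spaces, so the selections can be made universally measurable.

\begin{algorithm}[ht]
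\caption{Scouting and Replay Advantage Iteration (\texttt{SRAI})}
\begin{algorithmic}[1]
\Require Kernel $k$, net $\cA_T$, bound $B$, horizon $H$, budget $T$, and confidence level $\delta$.
\For{$L=1,2,\ldots$, until $T$ episodes have been played}
\State Set $N=2^L$ and run $\pi_0$ for $N$ episodes.
\For{$h=1,\ldots,H$}
\State For $t=1,\ldots,N$, select $\theta_t$ from \eqref{eq:feasible} and run $\pi_{\theta_t}$.
\State For $t=1,\ldots,N$, replay $\pi_{\theta_t}$ with the design \eqref{eq:design} at step $h$.
\State Form the estimator \eqref{eq:estimator}.
\EndFor
\State Update the costs and $\pi_0$ from \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantee}
\label{sec:guarantee}

Assumption~\ref{ass:kernel} is in force throughout this section.

\begin{theorem}
\label{thm:upper}
For every $M\in\cM^{\rm c}(B)$ and $\delta\in(0,1)$, with probability at least $1-\delta$, \texttt{SRAI} satisfies
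\[
\reg(T)\le CB^6H^{13}\iota^8\sqrt{T(1+\Gamma_T)},\qquad\iota=\ln(4HA_TT/\delta).
\]
\end{theorem}

Taking $\delta=1/T$ gives the same order in expectation, on both $\cM^{\rm c}(B)$ and $\cM(B)$.

\paragraph{Upper-bound intuition.}
Suppose that the visits are spread over $n$ unrelated states. Each state receives $T/n$ samples. An error that matters at all of them can also spend only a fraction $1/n$ of its squared norm on each. The signal-to-noise ratio per state is therefore $T/n^2$, which is the weight $T\rho(s)^2$ in $\Gamma_T$. The information gain records only the first factor of $n$. For a general kernel the states are not unrelated, and Lemma~\ref{lem:design} applies the calculation separately on each spectral band $[n,2n)$ of the design.

Scouting plans with estimates from earlier steps, so their errors could multiply across the horizon. The soft cap is a soft minimum between following $\pi_0$ and deviating from it. This form lets the error from the earlier steps enter the next step with coefficient exactly one (Lemma~\ref{lem:increment}), so the errors add.

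\medskip
For the lower bound, put $\ell=\ln(\mathrm eT)$, fix an action $a_0$, and define the \emph{baseline gain}
\[
\Gamma_T^{\rm base}:=\sup_\rho\ln\det\Big(I+\frac T4\sum_s\rho(s)^2k_{(s,a_0)}\otimes k_{(s,a_0)}\Big).
\]

\begin{theorem}
\label{thm:lower}
There are universal constants $c,c_0>0$ such that the following hold whenever $\Gamma_T\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every kernel, $\mathfrak R_T(\cM^{\rm c}(B))\ge c\,\ell^{-10}\sqrt{T\Gamma_T}$.
\item Suppose that $\mathbf1\in\cH$ and $\|\mathbf1\|\le B$. The same bound holds for $\cM(B)$ if $\Gamma_T^{\rm base}\le c_0\ell^{-2}\Gamma_T$. This condition is automatic if $\Gamma_T\ge c_0^{-1}\ell^2\sqrt T$.
\item Suppose that $\mathbf1\in\cH$, $\|\mathbf1\|\le B$, and $(\mathcal Cf)(s,a):=f(s,a)-f(s,a_0)$ is a bounded operator on $\cH$. The same bound holds for $\cM(B)$ after division by $1+\|\mathcal C\|$. For a product kernel $k_S(s,s')k_A(a,a')$ with $k_A(a_0,a_0)\le1$, we have $\|\mathcal C\|\le1+\|\mathbf1\|_{\cH_{k_A}}$.
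\end{enumerate}
\end{theorem}

For $H\ge2$, the condition $\|\mathbf1\|\le B$ is necessary for $\cM(B)$ to be nonempty, because transition densities integrate to one \citep{hu2026}.

\paragraph{Lower-bound intuition.}
A maximizer $(\rho,\Sigma_s)$ in Definition~\ref{def:gain} suggests a hard instance: draw states from $\rho$, and at each state slightly favor one side of a random contrast drawn from the design. The danger is that one perturbation could be exploited at many states, so that learning a few of them would suffice. However, the maximizer cannot be improved by moving mass to any single state. This implies that few directions can be exploited at many states, and we project them out.

\begin{corollary}
\label{cor:examples}
Fix $H$ and $B$, and assume $\ln A_T=O(\ln T)$. The following rates hold for $\cM^{\rm c}(B)$, and also for $\cM(B)$ if $\|\mathbf1\|\le B$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
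\item \emph{The threshold $3/4$.} If $\gamma^{\rm one}(u)=\Theta(u^p)$ with $p>1/2$, the minimax regret is $\widetilde\Theta(T^{(1+p)/2})$, the rate of the hardest single state. If $\gamma^{\rm one}(u)=O(\sqrt u)$, it is $\widetilde O(T^{3/4})$, whatever the state space.
\item \emph{$K$ actions.} For every kernel, the minimax regret is $\widetilde O(K^{1/4}T^{3/4})$.
\item \emph{Sobolev kernels.} For a Mat\'ern kernel of smoothness $\nu$ on $[0,1]^{d_S+d_A}$ with $d_S,d_A\ge1$, or a kernel with an equivalent norm, it is $\widetilde\Theta(T^{\max\{e_A,e_B\}})$, with $e_A,e_B$ as in \eqref{eq:sob}.
\item \emph{Product kernels.} For the product of Mat\'ern kernels of smoothness $\nu_S$ on $[0,1]^{d_S}$ and $\nu_A$ on $[0,1]^{d_A}$, it is $\widetilde\Theta(T^e)$ with
\[
e=\max\Big\{\frac{\nu_A+d_A}{2\nu_A+d_A},\ \frac{2\nu_S+3d_S}{4\nu_S+4d_S}\Big\}.
\]
\end{enumerate}
\end{corollary}

On $\cM(B)$, part (c) is the rate of \citet{hu2026}. On $\cM^{\rm c}(B)$, it shows that only the effect of the action needs to be smooth. Their switch at $d_A=2\nu$ is the point $p=1/2$ in part (a).

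\section{Discussion}
\label{sec:discussion}

The collision gain determines the minimax regret of the contrast class for every kernel with polynomial action nets. It does the same for the RKHS class under either condition of Theorem~\ref{thm:lower}. It is never larger than the information gain and is often polynomially smaller.

Four limitations remain. First, initial states are i.i.d. Some restriction appears necessary for a general kernel. For linear bandits with Gaussian noise and $K\le d$ adaptively chosen actions, \citet{jin2026} proves a lower bound of order $K^{1/4}\sqrt{dT}$ when $T\ge d^2$, whereas $\Gamma_T\le d\ln(1+T)$. We do not treat oblivious initial states. Second, if both conditions of Theorem~\ref{thm:lower} fail, observations of the baseline may reveal the contrasts. For such kernels we prove only the upper bound on $\cM(B)$, which is then $\widetilde O(T^{3/4})$. Third, the powers of $H$, $B$, and the logarithms are not optimized. Finally, the selections in \eqref{eq:feasible} and \eqref{eq:update} are nonconvex, and we make no claim of computational efficiency.

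\appendix

\section{Mathematical Tools}

\begin{lemma}[Standard determinant inequalities]
\label{lem:det}
Let $A,A'\succeq0$ be trace class.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With $e=\tr(A(I+A)^{-1})$, we have $e\le\ln\det(I+A)\le\min\{\tr A,\ (1+\ln(1+\|A\|))\,e\}$.
\item The map $A\mapsto\ln\det(I+A)$ is increasing and concave. It does not increase when $A$ is replaced by $OAO^*$ with $\|O\|\le1$. The increment $\ln\det(I+A+A')-\ln\det(I+A)$ is nonincreasing in $A$. In particular, the map is subadditive.
\item (Fischer's inequality.) If $\Pi_j$ are orthogonal projections that sum to $I$, then $\ln\det(I+A)\le\sum_j\ln\det(I+\Pi_jA\Pi_j)$.
\item \citep{kw1960} Let $u>0$, let $\xi$ maximize $\ln\det(I+A+u\Sigma(\xi))$ over designs on a compact set $X$, and put $\Lambda=I+A+u\Sigma(\xi)$. The first-order condition is $\max_{x\in X}\|x\|_{\Lambda^{-1}}^2=\tr(\Lambda^{-1}\Sigma(\xi))$.
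\end{enumerate}
\end{lemma}

\begin{lemma}[Dual Sudakov inequality; {\citealp[Section~3.3]{lt1991}}]
\label{lem:sudakov}
Let $x_1,\ldots,x_n$ lie in the unit ball of $\cH$. The ball of radius $G$ has a $u$-net in the seminorm $\max_i|\ip\theta{x_i}|$ whose cardinality has logarithm at most $CG^2u^{-2}\ln(2n)$.
\end{lemma}

\begin{lemma}[Change of measure]
\label{lem:change}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $e^{Z_t(g)}$ is a supermartingale with initial value one for each $g$, and let $\mathsf P$ be a fixed law for $g$. With probability at least $1-e^{-u}$, we have $\E_{g\sim\mathsf Q}Z_t(g)\le\KL(\mathsf Q\|\mathsf P)+u$ for all $t$ and all $\mathsf Q$.
\item For probability measures $P$ and $Q$, we have $|\E_Pf-\E_Qf|^2\le2(\E_Pf^2+\E_Qf^2)\KL(Q\|P)$.
\end{enumerate}
\end{lemma}

Part (i) combines Ville's inequality with the Donsker--Varadhan formula. Part (ii) follows from the Cauchy--Schwarz inequality and $\int(\sqrt p-\sqrt q)^2\le\KL(Q\|P)$.

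\begin{lemma}[After \citealp{xie2023}]
\label{lem:coverability}
Let $\mathsf p_1,\ldots,\mathsf p_N\le\bar\mu$, where $\bar\mu$ is a measure of total mass $b_0$. If $0\le f_t\le1$ and $\sum_{i<t}\E_{\mathsf p_i}f_t^2\le b$ for all $t$, then
\[
\sum_t\E_{\mathsf p_t}f_t\le\sqrt{2Nb_0(b_0+b)\ln(1+N)}.
\]
\end{lemma}

\begin{proof}
Let $p_t\le1$ be the densities and put $q_t=1+\sum_{i<t}p_i$. The Cauchy--Schwarz inequality gives
\[
(\E_{\mathsf p_t}f_t)^2\le\int\frac{p_t^2}{q_t}\,d\bar\mu\int q_tf_t^2\,d\bar\mu\le(b_0+b)\int\frac{p_t}{q_t}\,d\bar\mu .
\]
Now use $\sum_tp_t/q_t\le2\ln(1+N)$ and apply the Cauchy--Schwarz inequality over $t$.
\end{proof}

\section{Proofs in Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Take finitely many real numbers $b_i$ and triples $(s_i,a_i,a_i')$. If $|f|_k\le B$, the reproducing property gives
\[
\Big|\sum_ib_i\big(f(s_i,a_i)-f(s_i,a_i')\big)\Big|\le2B\Big\|\sum_ib_ix(s_i,a_i,a_i')\Big\|.
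\]
Apply this to $r^h$ and to each $P^h(s'\mid\cdot)$, and integrate the latter against $V(s')\mu(ds')$. The inequality then holds for $\chi r^h+P^hV$ with constant $2B(\chi+\|V\|_\infty)$. Hence the differences of this function define a bounded linear functional on the span of the contrasts. Let $\theta$ be its Riesz representative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Part (i) follows from Lemma~\ref{lem:det}(i)--(ii).

For (ii), convexity of $\cD(s)$ gives $\sum_{i:s_i=s}b_i^2\Sigma_i\preceq(\sum_{i:s_i=s}b_i)^2\bar\Sigma_s$ for some $\bar\Sigma_s\in\cD(s)$. Take $\rho(s)$ proportional to $\sum_{i:s_i=s}b_i$.

For (iii), use $\rho^2\le\rho$ and $x\otimes x\preceq\frac12(k_z\otimes k_z+k_{z'}\otimes k_{z'})$ for $x=\frac12(k_z-k_{z'})$.

For (iv), a point mass gives the lower bound. By subadditivity, the log-determinant in Definition~\ref{def:gain} is at most $\sum_s\gamma^{\rm one}(T\rho(s)^2)$. Each term is at most $\sqrt T\rho(s)\sup_{u\le T}\gamma^{\rm one}(u)/\sqrt u$.
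\end{proof}

\section{Proofs in Sections~\ref{sec:replay}--\ref{sec:scouting}}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Write $K_n=m/n$ and $\Sigma_t^{n,w}=\Sigma(\xi_t^{n,w})$, and define
\[
\Lambda_t^{n,w}:=wnI+w\sum_{i<t}\Sigma_i^{n,w}+K_n\Sigma_t^{n,w},\qquad
\lev_t^{n,w}:=\max_{x\in X_t}\|x\|^2_{(\Lambda_t^{n,w})^{-1}}.
\]
By \eqref{eq:design} and Lemma~\ref{lem:det}(iv), $\lev_t^{n,w}=\tr((\Lambda_t^{n,w})^{-1}\Sigma_t^{n,w})$. Also $\lev_t^{n,w}\le1/(wn)$.

\paragraph{Few menus have large leverage.}
We claim that
\begin{equation}
|\{t:\lev_t^{n,w}>1\}|\le m/w.
\label{eq:count}
\end{equation}
Drop the superscripts, and suppose that a set $\mathcal I$ of $\lceil m/w\rceil$ indices has $\lev_t>1$. Then $wn<1$, $m\le w|\mathcal I|\le2m$, and $m/w\le N\le T$.

Let $(b_i)_{i\in\mathcal I}$ be independent Bernoulli variables with mean $p=wn/m<1$, so that $pK_n=w$. Put
\[
A_t=\frac{K_n}{wn}\sum_{i\in\mathcal I,\,i<t}b_i\Sigma_i,\qquad A_t'=\frac{K_n}{wn}\Sigma_t.
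\]
Then $wn(I+\E A_t+A_t')\preceq\Lambda_t$. Operator convexity of the inverse and Lemma~\ref{lem:det}(i) give, for $t\in\mathcal I$,
\[
K_n<K_n\lev_t\le\E\tr\big(A_t'(I+A_t+A_t')^{-1}\big)\le\E\big[\ln\det(I+A_t+A_t')-\ln\det(I+A_t)\big].
\]
The variable $b_t$ is independent of $A_t$. Thus $p$ times the right side is the expected increment of $\ln\det(I+A_t)$ at time $t$. Sum over $\mathcal I$ and apply Lemma~\ref{lem:gain}(ii). With $Z=\sum_ib_i$, we obtain
\[
m\le w|\mathcal I|\le\E\ln\det\Big(I+\frac m{wn^2}\sum_{i\in\mathcal I}b_i\Sigma_i\Big)\le\E\,\Gamma_{Z^2m/(wn^2)}.
\]
We have $\E Z\le2n$ and $\E Z^2\le6n^2$. Lemma~\ref{lem:gain}(i) gives $\Gamma_u\le(1+u/T)\Gamma_T$ for all $u\ge0$. Hence the right side is at most $(1+6m/(wT))\Gamma_T\le7\Gamma_T<m$. This contradiction proves \eqref{eq:count}.

\paragraph{A decomposition at each scale.}
From now on, $\Sigma_t$ again denotes the averaged design. Let $w_{t,n}$ be the smallest grid value $w$ with $\lev_t^{n,w}\le1$; the value $w=1$ always qualifies. If $w_{t,n}=w>1/N$, then $\lev_t^{n,w/2}>1$. By \eqref{eq:count},
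\begin{equation}
\sum_tw_{t,n}\le1+2mL\le2m(L+1).
\label{eq:wsum}
\end{equation}
Put $O_{t,n}=w_{t,n}(nI+S)+K_n\Sigma_t$. Since $JO_{t,n}\succeq\Lambda_t^{n,w_{t,n}}$, every $x\in X_t$ satisfies $\|x\|^2_{O_{t,n}^{-1}}\le J$. For $y_n=O_{t,n}^{-1}x$, this says that
\begin{equation}
x=w_{t,n}(nI+S)y_n+K_n\Sigma_ty_n,\qquad w_{t,n}\|y_n\|^2_{nI+S}+K_n\|y_n\|^2_{\Sigma_t}\le J.
\label{eq:split}
\end{equation}

\paragraph{Combining the scales.}
Let $\Pi_n$ be the spectral projection of $S$ on $[n,2n)$, and let $\Pi_0$ be its spectral projection on $[0,1)$. These projections sum to $I$ because $\|S\|\le N$. Define
\begin{equation}
v_{t,x}:=\sum_{n\ge1}w_{t,n}(nS^{-1}+I)\Pi_ny_n,
\label{eq:v}
\end{equation}
where $n$ runs over the dyadic grid. This vector is orthogonal to the range of $\Pi_0$, so $\|v_{t,x}\|\le\|v_{t,x}\|_S$. On the range of $\Pi_n$, we have $(nI+S)^2S^{-1}\preceq2(nI+S)$. Thus \eqref{eq:split} gives $\|v_{t,x}\|_S^2\le2J\sum_nw_{t,n}$, and \eqref{eq:wsum} proves the first bound.

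By \eqref{eq:split},
\[
x-Sv_{t,x}=\Pi_0x+\sum_{n\ge1}K_n\Pi_n\Sigma_ty_n.
\]
For $n\ge1$, the Cauchy--Schwarz inequality gives $\ip\theta{K_n\Pi_n\Sigma_ty_n}^2\le JK_n\|\Pi_n\theta\|^2_{\Sigma_t}$. The right side does not depend on $x$, and its sum over $t$ is
\[
JK_n\|\Pi_n\theta\|_S^2\le2Jm\|\Pi_n\theta\|^2.
\]
For the remaining term,
\[
\ip\theta{\Pi_0x}^2\le J\|\Pi_0\theta\|^2_{O_{t,1}}\le J\big(2w_{t,1}\|\Pi_0\theta\|^2+m\|\Pi_0\theta\|^2_{\Sigma_t}\big),
\]
whose sum over $t$ is at most $5Jm(L+1)\|\Pi_0\theta\|^2$. There are $L+2\le2(L+1)$ terms in total, so the Cauchy--Schwarz inequality proves the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimation}]
Fix $N$ trajectories and weights $\omega\in\mathbb R^N$, and let $\epsilon_t$ be independent uniform signs. We first show that, for $p=2\iota$,
\begin{equation}
\Big\|\sup_{U\in\cU^h}\Big|\sum_t\epsilon_t\omega_tU_t\Big|\Big\|_{L^p}\le CHG\iota^{3/2}\|\omega\|_2.
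\label{eq:rademacher}
\end{equation}
Khintchine's inequality handles the rewards. Each other summand in \eqref{eq:targets} lies in $[0,G]$ and is $1$-Lipschitz in the supremum norm of the values $\ip{\theta^i}{x^i(s_t^i,a)}$, of which there are at most $NA_T$. By Lemma~\ref{lem:sudakov}, for $u\le G$, the logarithm of its uniform covering number at scale $u$ is at most $CG^2\iota/u^2$. This includes the choices of $F$ and $\tau$.

The signed sum is sub-Gaussian for the metric $\|\omega\|_2\|\cdot\|_\infty$. Truncate Dudley's integral at $u=G/\sqrt N$, which costs $u\|\omega\|_1\le G\|\omega\|_2$. The expected supremum is then at most $CG\iota^{3/2}\|\omega\|_2$. The bounded differences inequality adds $CG\sqrt p\,\|\omega\|_2$ in $L^p$. Summing over $i$ proves \eqref{eq:rademacher}.

For (ii), use symmetrization, \eqref{eq:rademacher} with $\omega_t=1/N$, and Markov's inequality. The uniform error is at most $CHG\iota^{3/2}/\sqrt N\le\varepsilon$ with the required probability.

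For (i), condition on the history before the replay. This fixes the class $\cU^h$ and the replayed policies, so each context is independent of the earlier replay episodes. Condition also on all $N$ contexts. Then the designs and the vectors $v_{t,x}$ are fixed, and the triples consisting of $x_t$, $\zeta_t$, and the rest of episode $t$ are independent over $t$. By \eqref{eq:truth}, $\E[2\zeta_tU_t\mid x_t]=\ip{\theta^h[U]}{x_t}$. Hence $\E g[U]=S\theta^h[U]$.

Fix one of the vectors $v=v_{t,x}$, and put $\omega_i=2\zeta_i\ip v{x_i}$. Then $\|\omega\|_2^2$ is a sum of independent terms in $[0,4\|v\|_S^2]$ and has mean $4\|v\|_S^2$. Its $L^{p/2}$ norm is therefore at most $Cp\|v\|_S^2$. Apply symmetrization, \eqref{eq:rademacher}, Markov's inequality, and a union bound over at most $NA_T\le e^\iota$ vectors. With probability at least $1-e^{-\iota}$,
\[
\sup_{U\in\cU^h}\big|\ip{v_{t,x}}{g[U]-S\theta^h[U]}\big|\le CHG\iota^2\|v_{t,x}\|_S\qquad\text{for all }t,x.
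\]

Let $\Phi$ be the objective in \eqref{eq:estimator}. Lemma~\ref{lem:design}, $J\le C\iota^2$, and the choice of $\bar m$ give
\[
\Phi(\theta^h[U])\le\|\theta^h[U]\|^2+\frac{CJ^2m}{\bar m}\big((BHG)^2+(HG)^2\iota^4\big)\le\|\theta^h[U]\|^2+1.
\]
By the triangle inequality and minimality,
\[
\|\widehat\theta^h[U]-\theta^h[U]\|_h\le\Phi(\widehat\theta^h[U])^{1/2}+\Phi(\theta^h[U])^{1/2}\le2\|\theta^h[U]\|+2.
\]
The norm bounds after \eqref{eq:truth} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Start with $\Xi=0$. While some contrast satisfies $\|x\|^2_{(I+\Xi)^{-1}}>m^2/N$, add $Nm^{-2}\,x\otimes x$ to $\Xi$. Each addition more than doubles $\det(I+\Xi)$. After $j$ additions, with $1\le j\le m$, Lemma~\ref{lem:gain}(ii) gives
\[
j\ln2<\ln\det(I+\Xi)\le\Gamma_{Nj^2/m^2}\le\Gamma_T.
\]
This fails at $j=\lfloor m\rfloor$. Hence the procedure stops with $\ln\det(I+\Xi)\le m$ and $\|x\|^2_{(I+\Xi)^{-1}}\le m^2/N$ for all contrasts.

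By homogeneity, assume $\|\theta\|\le1$. Let $\mathsf P$ be the law of the centered Gaussian process $g$ on $\cH$ with covariance $I/m$. Let $\mathsf Q_\theta$ be the law of $g=\ip\theta\cdot+g'$, where $g'$ is centered Gaussian with covariance $(I+\Xi)^{-1}/m$. The two laws differ only on a finite-dimensional subspace, and
\[
\KL(\mathsf Q_\theta\|\mathsf P)\le\tfrac12\big(m\|\theta\|^2+\ln\det(I+\Xi)\big)\le m.
\]
Each $g'(x)$ has variance at most $m/N$, so $\E\max_{x\in X}g'(x)^2\le\Delta:=Cm\iota/N$ for every menu $X$. Put $F_g(X)=\min\{1,\max_{x\in X}g(x)^2\}$. Since $|\theta|_X\le1$,
\begin{equation}
\E_{\mathsf Q_\theta}F_g(X)\le2|\theta|_X^2+2\Delta,\qquad|\theta|_X^2\le2\E_{\mathsf Q_\theta}F_g(X)+2\Delta.
\label{eq:sandwich}
\end{equation}
On $[0,1]$, we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. For fixed $g$, the exponentials of
\[
\sum_{i\le t}\big(F_g(X_i)-2\E_{\mathsf p_i}F_g\big)\qquad\text{and}\qquad\sum_{i\le t}\big(\tfrac12\E_{\mathsf p_i}F_g-F_g(X_i)\big)
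\]
are therefore supermartingales. Apply Lemma~\ref{lem:change}(i) to both with $u=\iota+\ln2$, and substitute \eqref{eq:sandwich}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:linear}, replacing an action with its nearest point in $\cA_T$ changes the optimal Q-function by at most $BH/T$. Restricting to $\cA_T$ thus costs at most $BH^2$ over all $T$ episodes. From now on, gaps refer to the restricted MDP. We extend the last phase to its end, which can only increase the regret.

We work on the events of Lemma~\ref{lem:estimation}, and on those of Lemma~\ref{lem:comparison} for every scouting and replay sequence. There are at most $4H$ events per phase, so all of them hold with probability at least $1-\delta$.

Fix a phase and a step $h$. Let $\mathsf p_t$ be the law of the step-$h$ context under $\pi_{\theta_t}$. It is the conditional law in both scouting episode $t$ and replay episode $t$. Lemma~\ref{lem:comparison} and the choice of $\bar m$ give, for all $t$ and $\theta\in\cH$,
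\begin{equation}
\|\theta\|_{h,t}\le8\|\theta\|_h,\qquad\sum_{i<t}\E_{\mathsf p_i}|\theta|_X^2\le8\bar m\|\theta\|_{h,t}^2.
\label{eq:norms}
\end{equation}

\paragraph{A potential for estimation errors.}
Write $P_0^jW(s)=(P^jW)(s,\pi_0^j(s))$. For $e=(e^1,\ldots,e^h)\in\cH^h$, put $W^{h+1}=0$ and define, for $j=h,\ldots,1$,
\begin{equation}
\begin{aligned}
M^j(s)&:=\max_a\big[\ip{e^j}{x^j(s,a)}-hc^j(s,a)+(P^jW^{j+1})(s,a)\big],\\
W^j&:=P_0^jW^{j+1}+\sigma\big(M^j-P_0^jW^{j+1}\big)=-\ln\big(\alpha e^{-P_0^jW^{j+1}}+(1-\alpha)e^{-M^j}\big).
\end{aligned}
\label{eq:recursion}
\end{equation}
The reference action shows that $M^j\ge P_0^jW^{j+1}$, so $W^j\ge0$. Let $\cW_h(e)=\E W^1(s^1)$, and set
\[
\Omega_h:=\sup\{\cW_h(e):\|e^j\|_j\le\lambda_h\text{ for all }j\le h\}\ge0,\qquad\cW_0=\Omega_0=0.
\]
The relations $e^j=\theta^j-\theta^j[U_\theta^j]$, in which $U^h_\theta=0$, determine $e$ from $\theta$. They also determine $\theta$ from $e$ by backward induction. For such a pair, \eqref{eq:truth} and backward induction give
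\begin{equation}
M^j-P_0^jW^{j+1}=z_\theta^j,\qquad W^j(s)=\E_{\pi_0}[U_\theta^{j-1}\mid s^j=s],\qquad\cW_h(e)=\E_{\pi_0}U_\theta^0.
\label{eq:pair}
\end{equation}

\begin{lemma}
\label{lem:increment}
For such a pair, with $X$ the step-$h$ menu,
\[
\cW_h(e)\le\cW_{h-1}(e^1,\ldots,e^{h-1})+4H\,\E_{\pi_\theta}|\theta^h|_X-\tfrac12\cost(\pi_\theta).
\]
\end{lemma}

\begin{proof}
Let $\widetilde W^j$ and $\widetilde M^j$ be the functions in the recursion for $\cW_{h-1}$, whose cost coefficient is $h-1$. Put $D^j=W^j-\widetilde W^j$, so that $D^h=\sigma(z_\theta^h)$.

Fix $j<h$ and a state $s$. Write $a=a_\theta^j(s)$ and $q=\sigma'(z_\theta^j(s))$. By \eqref{eq:recursion} and \eqref{eq:pair}, $q=(1-\alpha)e^{W^j-M^j}$ and $1-q=\alpha e^{W^j-P_0^jW^{j+1}}$. Therefore
\[
e^{D^j}=e^{W^j}\big(\alpha e^{-P_0^j\widetilde W^{j+1}}+(1-\alpha)e^{-\widetilde M^j}\big)=(1-q)e^{P_0^jD^{j+1}}+qe^{M^j-\widetilde M^j}.
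\]
The action $a$ attains $M^j$, so $M^j-\widetilde M^j\le-c^j(s,a)+(P^jD^{j+1})(s,a)$. The reference action has zero cost. Jensen's inequality now gives
\[
e^{D^j(s)}\le\E_{\pi_\theta}\big[e^{-c^j(s^j,a^j)+D^{j+1}(s^{j+1})}\mid s^j=s\big].
\]

Put $\Upsilon=\sum_{j<h}c^j(s^j,a^j)\in[0,1]$ and $z=z_\theta^h(s^h)$. Iterating the last inequality, we obtain
\[
\E D^1\le\E e^{D^1}-1\le\E_{\pi_\theta}\big[e^{\sigma(z)-\Upsilon}-1\big]
\le\E_{\pi_\theta}\big[(e^{\sigma(z)}-1)-(1-e^{-\Upsilon})\big]\le\E_{\pi_\theta}\big[z/\alpha-\Upsilon/2\big].
\]
The third inequality uses $(e^{\sigma(z)}-1)(1-e^{-\Upsilon})\ge0$. The fourth uses $e^{\sigma(z)}-1\le(1-e^{-z})/\alpha$. Finally, $z\le|\theta^h|_X-c^h(s^h,a^h)$ and $1/\alpha=4H$.
\end{proof}

\begin{proposition}
\label{prop:scouting}
Let $\eta:=C_1HG\sqrt B\,\iota\,\varepsilon$ for a sufficiently large universal constant $C_1$. For every $h\in[H]$, the following hold.
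\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The scouting policies at step $h$ satisfy $\sum_t\cost(\pi_{\theta_t})\le2HN\eta$.
\item For every $e\in\cH$ and every policy $\pi$,
\[
\big|\E_\pi\ip e{x^h(s^h,a^h)}\big|\le2H\|e\|_h\big(\eta+\cost(\pi)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Optimism.} Let $e$ be admissible in the definition of $\Omega_h$, and let $\theta$ correspond to it. By backward induction, $\|\theta^j\|\le\lambda_h+\beta/3\le G$. Lemma~\ref{lem:estimation}(i) gives the second constraint in \eqref{eq:feasible}. The first inequality in \eqref{eq:norms} gives the third. Thus $\theta\in\Theta_{h,t}$ for every $t$.

Let $e_t$ correspond to the selected $\theta_t$. By \eqref{eq:pair} and Lemma~\ref{lem:estimation}(ii), $\cW_h(e_t)\ge\Omega_h-3\varepsilon$. For $j<h$, the constraints and Lemma~\ref{lem:estimation}(i) give $\|e_t^j\|_j\le\lambda_h+2\beta=\lambda_{h-1}$. Lemma~\ref{lem:increment} therefore yields
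\begin{equation}
\Omega_h+\tfrac12\cost(\pi_{\theta_t})\le\Omega_{h-1}+3\varepsilon+4H\,\E_{\mathsf p_t}|\theta_t^h|_X.
\label{eq:step}
\end{equation}

\emph{Averaging over scouting episodes.} For $h\ge2$, the law of $s^h$ is at most $B\mu$ under every policy. For $h=1$, it does not depend on the policy. Hence all the laws $\mathsf p_t$ are dominated by one measure of mass at most $B(L+1)\le\bar m$. By \eqref{eq:feasible} and \eqref{eq:norms}, the functions $f_t=|\theta_t^h|_X/(8\lambda_h)$ satisfy the hypotheses of Lemma~\ref{lem:coverability} with $b=8\bar m$. Since $\lambda_h\le G$,
\[
\frac1N\sum_t\E_{\mathsf p_t}|\theta_t^h|_X\le CG\sqrt B\,\iota\,\varepsilon.
\]
Averaging \eqref{eq:step} gives $\Omega_h+\frac1{2N}\sum_t\cost(\pi_{\theta_t})\le\Omega_{h-1}+\eta$. Thus $\Omega_h\le h\eta$, and (i) follows.

\emph{Removing the cap.} For (ii), assume $\|e\|_h\le1$. Define
\[
Z^h(s)=\max_a\big[\ip e{x^h(s,a)}-2hc^h(s,a)\big],\qquad Z^j(s)=\max_a\big[(P^jZ^{j+1})(s,a)-2hc^j(s,a)\big]\quad(j<h).
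\]
These functions take values in $[0,1]$. Dynamic programming gives
\[
\E Z^1(s^1)\ge\E_\pi\ip e{x^h(s^h,a^h)}-2h\cost(\pi).
\]
Put $\varrho=1-2\alpha$, so that $\varrho^H\ge1/2$. Concavity and $\sigma(1)=1-\ln(1+(\mathrm e-1)\alpha)\ge\varrho$ give $\sigma(z)\ge\varrho z$ on $[0,1]$.

Run \eqref{eq:recursion} with the errors $(0,\ldots,0,e)$. Its last expression shows that $W^j\ge\sigma(M^j)$. We claim that $M^j\ge\varrho^{h-j}Z^j$. This is clear for $j=h$. If it holds at $j+1$, then $W^{j+1}\ge\varrho^{h-j}Z^{j+1}$, and the claim at $j$ follows from $h\le2h\varrho^{h-j}$. Hence
\[
\E Z^1(s^1)\le2\,\E W^1(s^1)\le2\Omega_h\le2H\eta.
\]
Applying this to $e$ and to $-e$ proves (ii).
\end{proof}

\begin{proposition}
\label{prop:gaps}
In every phase, every policy satisfies
\begin{equation}
|\kappa\cost(\pi)-\gap(\pi)|\le\tfrac12\gap(\pi)+\kappa\eta.
\label{eq:invariant}
\end{equation}
\end{proposition}

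\begin{proof}
In the first phase, the costs vanish and $\kappa\eta\ge H$. Suppose that \eqref{eq:invariant} holds in the current phase.

For a vector $\theta=(\theta^1,\ldots,\theta^H)$, put $V_\theta^{H+1}=0$ and
\[
V_\theta^h(s)=(r^h+P^hV_\theta^{h+1})(s,\pi_0^h(s))+\max_a\ip{\theta^h}{x^h(s,a)}.
\]
Then $\E[Y_\theta^h\mid s^h=s,a^h=a]=(r^h+P^hV_\theta^{h+1})(s,a)$. Choosing $\theta^h=\theta^h[Y_\theta^h]$ backward in $h$ makes $V_\theta^h$ the optimal value function, and then $\|\theta^h\|\le2BH\le G$. By Lemma~\ref{lem:estimation}(i), this choice satisfies \eqref{eq:update}.

Now let $\theta$ be the learner's selection, and put $e^h=\theta^h-\theta^h[Y_\theta^h]$. Then $\|e^h\|_h\le2\bar\beta$. For every action $a$,
\[
V_\theta^h(s)=(r^h+P^hV_\theta^{h+1})(s,a)+\ip{e^h}{x^h(s,a)}+\kappa c_+^h(s,a).
\]
Summing this identity along a trajectory gives
\begin{equation}
\kappa\cost_+(\pi)-\gap(\pi)=\omega-\mathcal E(\pi),
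\label{eq:identity}
\end{equation}
where $\omega=\E V_\theta^1(s^1)-\bar V_*$ and $\mathcal E(\pi)=\E_\pi\sum_h\ip{e^h}{x^h(s^h,a^h)}$. Proposition~\ref{prop:scouting}(ii), the choice $\kappa=64H^2\bar\beta$, and \eqref{eq:invariant} give
\[
|\mathcal E(\pi)|\le\tfrac\kappa{16}\big(\eta+\cost(\pi)\big)\le\tfrac18\kappa\eta+\tfrac3{32}\gap(\pi).
\]
At an optimal policy, \eqref{eq:identity} gives $\omega\ge-\kappa\eta/8$. At the new reference policy, whose new cost is zero, it gives $\omega\le\kappa\eta/8$. Hence the absolute value of \eqref{eq:identity} is at most $\frac3{32}\gap(\pi)+\kappa\eta/4$. The next phase replaces $\eta$ with $\eta/\sqrt2$, so the induction closes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Reference episodes have zero cost. The replay of $\pi_{\theta_t}$ costs at most $2\cost(\pi_{\theta_t})+1/N$. By Proposition~\ref{prop:scouting}(i), the total cost of a phase is at most $H(6HN\eta+1)\le7H^2N\eta$.

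Proposition~\ref{prop:gaps} gives $\gap(\pi)\le2\kappa(\cost(\pi)+\eta)$. A phase has $(2H+1)N$ episodes, so its regret is at most $20\kappa H^2N\eta$. From \eqref{eq:parameters},
\[
\kappa\le CB^2H^5\iota,\qquad\eta\le CB^{7/2}H^6\iota^7\sqrt{m/N}.
\]
Summing over the dyadic values $N\le T$ and adding the discretization loss $BH^2$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

All three parts follow from one statement about one-step problems.

\begin{proposition}
\label{prop:lower}
Let $\psi:\cS\times\cA\to\cH$ satisfy $\|\psi\|\le1$ and $\psi(s,a)-\psi(s,a')=x(s,a,a')$. Suppose that $\Gamma_T\ge1$ and
\begin{equation}
\sup_\rho\ln\det\Big(I+T\sum_s\rho(s)^2\psi(s,a_0)\otimes\psi(s,a_0)\Big)\le c_0\ell^{-2}\Gamma_T.
\label{eq:base}
\end{equation}
Consider Bernoulli rewards with mean $\frac12+\ip\theta{\psi(s,a)}$. There is a state distribution under which every learner has expected regret at least $c\,\ell^{-10}\sqrt{T\Gamma_T}$ for some $\theta$ with $\|\theta\|\le1/4$.
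\end{proposition}

\begin{proof}
Choose a finite set of states on which the supremum in Definition~\ref{def:gain} has a value $\Gamma\in[\Gamma_T/2,\Gamma_T]$. Each $\cD(s)$ is compact in trace norm, so this value is attained by some $(\rho_s,\Sigma_s)$. Below, $s$ ranges over the support of $\rho$. Put
\[
\Lambda=I+T\sum_s\rho_s^2\Sigma_s,\qquad Y_s=\Lambda^{-1/2}\cX(s),\qquad\widetilde\Sigma_s=\Lambda^{-1/2}\Sigma_s\Lambda^{-1/2},\qquad A_s=T\rho_s^2\widetilde\Sigma_s.
\]
Then $\sum_sA_s=I-\Lambda^{-1}\preceq I$. By Lemma~\ref{lem:det}(i), $d_{\rm e}:=\sum_s\tr A_s$ lies in $[\Gamma/(2\ell),\Gamma]$.

\paragraph{First-order conditions.}
Optimality in $\rho$ shows that $T\rho_s\tr\widetilde\Sigma_s$ is constant on the support. Averaging under $\rho$ identifies the constant as $d_{\rm e}$. Together with Lemma~\ref{lem:det}(iv), this gives
\begin{equation}
\max_{y\in Y_s}\|y\|^2=\tr\widetilde\Sigma_s=\frac{d_{\rm e}}{T\rho_s},\qquad\tr A_s=\rho_sd_{\rm e}.
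\label{eq:kkt}
\end{equation}
In particular, $\rho_s\ge d_{\rm e}/T\ge1/(4\ell T)$. The weights thus occupy at most $C\ell$ dyadic intervals. Choose an interval whose states have total mass $q\ge1/(C\ell)$. Let $\cS_1$ be this set of states and put $n=|\cS_1|$. For $s\in\cS_1$, we have $q/(2n)\le\rho_s\le2/n$, and hence
\begin{equation}
\frac{n^2}{4T}A_s\preceq\widetilde\Sigma_s\preceq\frac{4n^2}{Tq^2}A_s,\qquad\max_{y\in Y_s}\|y\|^2\le\frac{2n\Gamma}{Tq},\qquad\sum_{s\in\cS_1}\tr A_s=qd_{\rm e}\ge\frac{c\Gamma}{\ell^2}.
\label{eq:level}
\end{equation}

\paragraph{Global optimality.}
Fix $s$, $\tau\in(0,1]$, and $\Sigma\in\cD(s)$. Put $\Lambda_\tau=I+(1-\tau)^2(\Lambda-I)\preceq\Lambda$. Compare the maximizer with the distribution $(1-\tau)\rho+\tau\delta_s$, merging the two designs at $s$ as in Lemma~\ref{lem:gain}(ii). This gives $\ln\det(\Lambda_\tau+T\tau^2\Sigma)\le\Gamma$. Concavity gives $\ln\det\Lambda_\tau\ge(1-\tau)^2\Gamma$. By Lemma~\ref{lem:det}(ii),
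\begin{equation}
\ln\det\big(I+T\tau^2\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\big)\le\ln\det(\Lambda_\tau+T\tau^2\Sigma)-\ln\det\Lambda_\tau\le2\tau\Gamma.
\label{eq:global}
\end{equation}

Take $\tau=2^{-j}$, let $\Sigma$ maximize the left side, and write that side as $\ln\det(I+A)$. Lemma~\ref{lem:det}(i) and (iv) give $\|y\|^2_{(I+A)^{-1}}\le2\Gamma/(T\tau)$ for $y\in Y_s$. Let $F_j$ be the span of the eigenvectors of $A$ with eigenvalue at least one. Then
\[
\dim F_j\le3\Gamma2^{-j},\qquad\operatorname{dist}(y,F_j)^2\le4\Gamma2^j/T\qquad\text{for }y\in Y_s.
\]
We have $F_{j_*}=\{0\}$ at $j_*=\lceil\log_2(4\Gamma)\rceil\le C\ell$. Writing $\Pi_F$ for the projection on $F$, we can therefore decompose
\[
y=(y-\Pi_{F_0}y)+\sum_{j=1}^{j_*}(\Pi_{F_{j-1}}y-\Pi_{F_j}y).
\]
The $j$-th summand lies in $F_{j-1}+F_j$ and has squared norm at most $16\Gamma2^j/T$. Define $O_s=\sum_{j=1}^{j_*}(16\Gamma2^j/T)\,\Pi_{F_{j-1}+F_j}$. The Cauchy--Schwarz inequality gives, for all $v\in\cH$,
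\begin{equation}
\max_{y\in Y_s}\ip vy^2\le C\ell\Big(\frac\Gamma T\|v\|^2+\|v\|_{O_s}^2\Big),\qquad\tr O_s\le\frac{C\ell\,\Gamma^2}T.
\label{eq:ellipsoid}
\end{equation}

\paragraph{Removing shared directions.}
All sums over states are now over $\cS_1$. Put $\widetilde\psi=\Lambda^{-1/2}\psi$, and define
\[
\bar O=\frac1n\sum_sO_s,\qquad A_0=\frac T{n^2}\sum_s\widetilde\psi(s,a_0)\otimes\widetilde\psi(s,a_0).
\]
If $c_0$ is small enough, \eqref{eq:base}, Lemma~\ref{lem:det}(ii), and \eqref{eq:level} give $\ln\det(I+A_0)\le(\ln2)qd_{\rm e}/4$. Thus $A_0$ has at most $qd_{\rm e}/4$ eigenvalues that are at least one, and its other eigenvalues sum to at most $qd_{\rm e}/4\le\Gamma$.

Let $\Pi$ project on the orthogonal complement of the eigenvectors of $A_0$ with eigenvalue at least one and of the top $\lfloor qd_{\rm e}/4\rfloor$ eigenvectors of $\bar O$. At most $qd_{\rm e}/2$ dimensions are removed, and $\|\Pi\bar O\Pi\|\le4\tr\bar O/(qd_{\rm e})$. Using \eqref{eq:level}, \eqref{eq:ellipsoid}, and $\sum_sA_s\preceq I$, we obtain
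\begin{gather}
\frac1n\sum_s\max_{y\in Y_s}\ip v{\Pi y}^2\le D\|v\|^2\quad\text{for all }v\in\cH,\qquad D:=\frac{C\ell^4\Gamma}T,\label{eq:operator}\\
\sum_s\tr(\Pi A_s)\ge\frac{qd_{\rm e}}2,\qquad\frac1n\sum_s\|\Pi\widetilde\psi(s,a_0)\|^2\le\frac{n\Gamma}T.\label{eq:kept}
\end{gather}

\paragraph{The prior.}
States are uniform on $\cS_1$. Independently for each $s$, draw a fair bit $\chi_s$ and a symmetric random vector $y_s\in Y_s$ with second moment $\widetilde\Sigma_s$. Such a vector exists because $Y_s$ is symmetric. Set
\[
\vartheta_s=\frac bn\chi_s\Pi y_s,\qquad\vartheta=\sum_s\vartheta_s,\qquad\theta=\Lambda^{-1/2}\vartheta,\qquad b=c_1\ell^{-8}\sqrt{T/\Gamma}.
\]
By \eqref{eq:operator}, $\|\theta\|\le\|\vartheta\|\le b\sqrt D$. For a small universal $c_1$, this is at most $1/4$ for every draw.

We measure values relative to the action $a_0$. Since $\theta$ and $-\theta$ have the same law, the expected optimal value is
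\begin{equation}
\frac1{2n}\sum_s\E\max_{y\in Y_s}\ip\vartheta y\ge\frac1{2n}\sum_s\E\ip\vartheta{y_s}=\frac b{4n^2}\sum_s\tr(\Pi\widetilde\Sigma_s)\ge\frac{bqd_{\rm e}}{32T}\ge\frac{cb\Gamma}{\ell^2T}.
\label{eq:optimal}
\end{equation}

\paragraph{The information in the observations.}
Let $\mathbb P$ be the joint law of the prior variables and the interaction, including the learner's randomness. Let $\mathbb P_s$ be the corresponding law when the rewards are generated by $\vartheta-\vartheta_s$. Under $\mathbb P_s$, the vector $\vartheta_s$ is independent of the interaction. Moreover, the interaction has the same law as under $\mathbb P(\cdot\mid\chi_s=0)$. Thus $\E_sF\le2\E F$ for every nonnegative function $F$ of the interaction.

Let $\widetilde\psi_i$ be the value of $\widetilde\psi$ at the pair played in episode $i$. All reward means lie in $[1/4,3/4]$, where the Bernoulli divergence is at most six times the squared difference of the means. The chain rule gives
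\[
\KL(\mathbb P_s\|\mathbb P)\le6\sum_{i\le T}\E_s\ip{\vartheta_s}{\widetilde\psi_i}^2\le\frac{6b^2}{n^2}\sum_{i\le T}\E\|\Pi\widetilde\psi_i\|^2_{\widetilde\Sigma_s}.
\]
The state is uniform, so \eqref{eq:level} and \eqref{eq:kept} give $\E\|\Pi\widetilde\psi_i\|^2\le6n\Gamma/(Tq)$. Also, $\sum_s\widetilde\Sigma_s\preceq4n^2I/(Tq^2)$. Hence
\begin{equation}
\sum_s\KL(\mathbb P_s\|\mathbb P)\le C\ell^3b^2n\Gamma/T.
\label{eq:information}
\end{equation}

\paragraph{The learner's value.}
Fix an episode $t$. Let $\bar y$ be the mean of $\Lambda^{-1/2}x(s,a,a_0)$ over the uniform state and the learner's action, given the earlier interaction. The learner's expected value is $\sum_s\E\ip{\vartheta_s}{\bar y}$.

By \eqref{eq:operator}, $\|\Pi\bar y\|\le\sqrt D$. The functions
\[
\Psi_s:=\frac{b^2}{n^2}\max_{y\in Y_s}\ip{\Pi y}{\bar y}^2\ \ge\ \ip{\vartheta_s}{\bar y}^2
\]
depend only on the interaction. A second use of \eqref{eq:operator} gives $\sum_s\Psi_s\le b^2D^2/n$. By symmetry, $\E_s\ip{\vartheta_s}{\bar y}=0$. Lemma~\ref{lem:change}(ii), the Cauchy--Schwarz inequality, and \eqref{eq:information} now yield
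\[
\sum_s\E\ip{\vartheta_s}{\bar y}\le\sum_s\sqrt{6\,\E\Psi_s\,\KL(\mathbb P_s\|\mathbb P)}\le C\ell^{3/2}b^2D\sqrt{\Gamma/T}\le\frac{Cc_1b\Gamma}{\ell^2T}.
\]
For small $c_1$, this is at most half of the last term in \eqref{eq:optimal}. Each episode therefore has Bayesian regret at least $c\,\ell^{-10}\sqrt{\Gamma/T}$. Summing over episodes proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the rewards of Proposition~\ref{prop:lower} at step one, zero rewards at later steps, and transition densities equal to one. The later observations carry no information about $\theta$.

For (a), take $\psi(s,a)=x(s,a,a_0)$. The left side of \eqref{eq:base} is zero, and $|r^1|_k\le\|\theta\|/2\le B$.

For (b), take $\psi(z)=k_z/2$. Then \eqref{eq:base} is the stated condition, and $\|r^1\|\le B/2+1/8\le B$. Subadditivity and $\ln(1+u)\le\sqrt u$ give $\Gamma_T^{\rm base}\le\sqrt T$, which proves the last assertion of (b).

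For (c), the rewards from (a) are $r^1=\frac12+\frac12\mathcal C\theta$, with norm at most $B/2+\|\mathcal C\|/8$. Dividing the observed rewards by $1+\|\mathcal C\|$ places the model in $\cM(B)$. For a product kernel, $\mathcal C=I\otimes\mathcal C_A$, where $\mathcal C_Af=f-f(a_0)\mathbf1$ has norm at most $1+\|\mathbf1\|_{\cH_{k_A}}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:examples}}
\label{app:examples}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to evaluate $\Gamma_T$ and, for $\cM(B)$, to check one condition of Theorem~\ref{thm:lower}.

\paragraph{Parts (a) and (b).}
Part (a) follows from Lemma~\ref{lem:gain}(iv), the bound $\gamma^{\rm one}(u)\le u$, and Theorem~\ref{thm:lower}(b). Lemma~\ref{lem:gain}(iv) holds for any family of vectors in place of the contrasts. Suppose that the vectors at each state have norm at most $r$ and span at most $K$ dimensions. Applying $\ln(1+u)\le\sqrt u$ to each eigenvalue gives $\gamma^{\rm one}(u)\le r\sqrt{Ku}$, and hence
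\begin{equation}
\Gamma_T\le r\sqrt{KT}.
\label{eq:rank}
\end{equation}
This proves (b).

\paragraph{Tools for Mat\'ern kernels.}
A Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$ has two standard properties.
\begin{itemize}[leftmargin=*]
\item For each $D\ge1$, some subspace of dimension at most $D$ lies within $CD^{-\nu/d}$ of every feature \citep[Lemma~4.1]{hu2026}.
\item The Gram matrix on a grid of mesh $w\le1$ has smallest eigenvalue at least $cw^{2\nu}$ \citep[Chapter~12]{wendland2004}.
\end{itemize}
By Lemma~\ref{lem:det}(iii), projecting out $D$ dimensions lowers a gain by at most $D\ln(1+T)$. In the other direction, suppose that $n$ states have $K$ contrasts each, and that the joint Gram matrix of these contrasts is at least $\lambda I$. Uniform weights give
\begin{equation}
\Gamma_T\ge nK\ln\big(1+T\lambda/(n^2K)\big).
\label{eq:gram}
\end{equation}
On a grid, we form contrasts from disjoint pairs of actions, which loses a factor of at most two in the smallest eigenvalue.

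\paragraph{Part (c).}
Equivalent norms change the gains by constant factors, so we take a Mat\'ern kernel. Put $d=d_S+d_A$ and $p=d_A/(2\nu+d_A)=2e_A-1$.

At a fixed state, the kernel is Mat\'ern in the action. For $1\le u\le T$, removing $u^p$ dimensions and bounding the rest by its trace gives $\gamma^{\rm one}(u)\le C\ell u^p$. The same bound is trivial for $u\le1$. If $p\ge1/2$, Lemma~\ref{lem:gain}(iv) gives $\Gamma_T\le C\ell T^p$.

If $p<1/2$, first remove a global subspace of dimension at most $D$. The remaining one-state gain is at most $C\ell\min\{uD^{-2\nu/d},u^p\}$. Lemma~\ref{lem:gain}(iv) gives
\[
\Gamma_T\le C\ell\big(D+\sqrt T\,D^{(d_A-2\nu)/(2d)}\big).
\]
The choice $D=T^{d/(2\nu+d_A+2d_S)}=T^{2e_B-1}$ balances the two terms.

For the lower bounds, use \eqref{eq:gram} with $K\asymp w^{-d_A}$ and $\lambda\asymp w^{2\nu}$. Take either $n=1$ or $n\asymp w^{-d_S}$, and choose $w$ so that $T\lambda\asymp n^2K$. This gives $\Gamma_T\ge cT^{2\max\{e_A,e_B\}-1}$.

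Finally, \eqref{eq:rank} with $K=1$ gives
\[
\Gamma_T^{\rm base}\le C\min_{D\ge1}\big(\ell D+\sqrt T\,D^{-\nu/d_S}\big)\le C\ell\,T^{d_S/(2\nu+2d_S)}.
\]
This exponent is smaller than $2e_B-1$, so Theorem~\ref{thm:lower}(b) applies for large $T$.

\paragraph{Part (d).}
Put $p_S=\nu_S/d_S$ and $p_A=\nu_A/d_A$, and let $j_*$ be the largest integer with $2^{j_*}\le T^{1/(1+2p_A)}$. Using nested approximating subspaces, split the action RKHS into orthogonal blocks $j=0,\ldots,j_*$ and a remainder. Block $j$ has dimension at most $2^{j+1}$, and the action features have norm at most $C2^{-jp_A}$ in it. Their norm in the remainder is at most $C2^{-j_*p_A}$. Tensoring with the state RKHS splits $\cH$, and Lemma~\ref{lem:det}(iii) lets us bound each block separately.

The remainder contributes at most its trace, $CT2^{-2j_*p_A}\le CT^{1/(1+2p_A)}$. In block $j$, remove $D$ state dimensions and apply \eqref{eq:rank}. With $T_j=T2^{-j(1+2p_A)}\ge1$, the contribution is at most
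\[
C\ell\,2^j\big(D+\sqrt{T_j}\,D^{-p_S}\big)\le C\ell\,2^jT_j^{1/(2+2p_S)}\qquad\text{for }D=T_j^{1/(2+2p_S)}.
\]
This bound is geometric in $j$, so it is largest at $j=0$ or $j=j_*$. Hence
\[
\Gamma_T\le C\ell^2\max\big\{T^{1/(2+2p_S)},\ T^{1/(1+2p_A)}\big\}.
\]
On a product grid, smallest eigenvalues multiply, so \eqref{eq:gram} holds with $\lambda\asymp n^{-2p_S}K^{-2p_A}$. Taking $K=1$ and then $n=1$ gives the two matching lower bounds. Theorem~\ref{thm:lower}(c) applies to this kernel, and substituting into $\sqrt{T\Gamma_T}$ gives the exponent $e$.\qed

\end{document}
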